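\documentclass[12pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ac}{\alpha_{\mathrm c}}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\KL}{\operatorname{H}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\cum}{cum}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

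\title[The slowest speed of propagation of chaos]{The slowest speed of propagation of chaos for Ising ferromagnets up to the mean-field critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 82B20, Secondary: 82B27, 60E15}
\keywords{Ising model, propagation of chaos, relative entropy, bubble diagram, Lee--Yang theorem, quartic law.}

\begin{document}

\begin{abstract}
We study ferromagnetic Ising models on $N$ spins whose coupling matrix has row sums at most one and is otherwise arbitrary. We prove that the zero-field bubble diagram $\sum_{y\ne x}\av{\sigma_x\sigma_y}^2$ is at most $30$ at every site $x$. As the largest coupling tends to zero, the bound improves to $\ac^2+o(1)$, where $\ac$ is the variance of the law with density proportional to $e^{-s^4/12}$. In the same limit, and in any external field, the relative entropy of $k$ uniformly chosen spins with respect to the product of their marginals is on average at most
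$$
\Big(\frac{\ac^2}{4}+o(1)\Big)\frac{k(k-1)}{N-1}.
$$
For $k=o(\sqrt N)$, this is the speed that Jalowy, L\"owe and Terveer found for the critical Curie--Weiss model, which is therefore asymptotically the slowest in the class. When the largest coupling tends to zero, asymptotic equality forces the correlation matrix to be close to that of a disjoint union of critical Curie--Weiss models.
\end{abstract}

\maketitle

\section{Introduction and main results}

A small group of particles in a large, weakly interacting system is nearly independent. Ben Arous and Zeitouni \cite{BAZ} showed that this propagation of chaos persists for mean-field Gibbs measures when the size $k$ of the group grows with the number $N$ of particles. At high temperature, Lacker \cite{Lacker} bounded the relative entropy of the group by $O(k^2/N^2)$ for a class of continuous systems.

Jalowy, L\"owe and Terveer \cite{JLT} recently computed this entropy to leading order in the Curie--Weiss model. At the critical point and for $k=o(\sqrt N)$ they obtained
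\begin{equation}\label{eq:JLT}
\frac{\ac^2}{4}\frac{k(k-1)}N+o\Big(\frac{k^2}N\Big),
\qquad
\ac:=\frac{\int_\R s^2e^{-s^4/12}ds}{\int_\R e^{-s^4/12}ds}.
\end{equation}
Numerically, $\ac^2=1.3708\ldots$ The window $k=o(\sqrt N)$ cannot be enlarged \cite{GLS}.

The constant in \eqref{eq:JLT} arises because each spin has correlation about $\ac/\sqrt N$ with each of the others. The sum of its squared correlations is thus about $\ac^2$, whatever the size of the system. In particular, this sum does not change if we cut the complete graph into large cliques and keep the total coupling at each site fixed. We ask whether some other arrangement of the couplings makes it larger. Can chaos propagate more slowly than in \eqref{eq:JLT}, or is $\ac^2$ a universal constant?

We show that no arrangement is slower by more than a constant factor, and that $\ac^2$ is the sharp constant when the individual couplings are small. We assume nothing about regularity, expansion or symmetry.

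\subsection{The model}
Let $V$ be a set of $N\ge2$ sites. We write $\cJ$ for the class of symmetric matrices $J=(J_{xy})_{x,y\in V}$, of any size, with
\begin{equation}\label{eq:class}
J_{xy}\ge0,\qquad J_{xx}=0,\qquad \sum_yJ_{xy}\le1\quad\text{for all }x.
\end{equation}
The largest entry of $J$ is denoted by $\delta(J)$. For an external field $f\in\R^V$, the Gibbs measure is
\[
\mu_{J,f}(\sigma):=\frac1{Z_{J,f}}\exp\Big(\frac12\sigma\cdot J\sigma+f\cdot\sigma\Big),
\qquad\sigma\in\{-1,+1\}^V.
\]
The last condition in \eqref{eq:class} places the system at or above its mean-field critical temperature. Examples are $1/d$ times the adjacency matrix of any graph of maximum degree $d$, and the critical Curie--Weiss model, where $J_{xy}=1/N$ for $x\ne y$.

Expectations are written $\av{\cdot}_{J,f}$, or $\av\cdot$ when $f=0$. The correlation matrix and the \emph{bubble diagram} at $x$ are
\[
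\Sigma_{xy}:=\av{\sigma_x\sigma_y},\qquad B_x:=\sum_{y\ne x}\Sigma_{xy}^2 .
\]
Since the spins are not exchangeable, we average over the observed block, as Lacker, Yeung and Zhou \cite{LYZ} do for diffusions. With $\mu^A_{J,f}$ the marginal on $A\subseteq V$ and $\KL$ the relative entropy, set
\[
\overline\KL_k(J,f):=\binom Nk^{-1}\sum_{|A|=k}
\KL\Big(\mu_{J,f}^A\,\Big|\,\bigotimes_{x\in A}\mu_{J,f}^{\{x\}}\Big).
\]
For the critical Curie--Weiss model with $f=0$, this is the quantity in \eqref{eq:JLT}.

\subsection{Main results}
Our first result holds throughout $\cJ$ and involves no limit.

\begin{theorem}\label{thm:universal}
Let $J\in\cJ$. For all $x\in V$, $f\in\R^V$ and $1\le k\le N$,
\[
B_x\le30\qquad\text{and}\qquad\overline\KL_k(J,f)\le13\,\frac{k(k-1)}{N-1}.
\]
\end{theorem}

So a typical set of $o(\sqrt N)$ spins is asymptotically independent, whatever the geometry of the interaction. The second result gives the best constant for weak couplings.

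\begin{theorem}\label{thm:sharp}
For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. If $J\in\cJ$ and $\delta(J)\le\delta_0$, then for all $x\in V$, $f\in\R^V$ and $1\le k\le N$,
\[
B_x\le\ac^2+\varepsilon\qquad\text{and}\qquad
\overline\KL_k(J,f)\le\frac{\ac^2+\varepsilon}4\,\frac{k(k-1)}{N-1}.
\]
\end{theorem}

By \cite[Lemma 4.2 and Theorem 1.2]{JLT}, neither inequality holds with a smaller constant in place of $\ac^2$. The bound on the row sums cannot be raised to any fixed $\beta>1$, since $B_x$ is of order $N$ in the low-temperature Curie--Weiss model.

We saw that disjoint unions of large critical Curie--Weiss models also have $B_x\to\ac^2$. At the level of pair correlations, they are the only extremal systems. For a partition $\mathcal P$ of $V$, define the matrix $\Pi^{\mathcal P}$ by $\Pi^{\mathcal P}_{xy}:=\ac/\sqrt{|U|}$ if $x$ and $y$ belong to the same block $U$, and $\Pi^{\mathcal P}_{xy}:=0$ otherwise. Let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm.

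\begin{theorem}\label{thm:rigidity}
Let $J=J_N\in\cJ$ be models on $N$ sites with $\delta(J_N)\to0$. Then $\frac1N\sum_xB_x\to\ac^2$ if and only if there are partitions $\mathcal P=\mathcal P_N$ with
\begin{equation}\label{eq:blocks}
\|\Sigma-I-\Pi^{\mathcal P}\|_\HS^2=o(N).
\end{equation}
In particular, such partitions exist if $\overline\KL_k(J_N,f_N)\sim\ac^2k(k-1)/(4N)$ for some fields $f_N$ and some $k=k(N)\ge2$.
\end{theorem}

Our proof gives no explicit value of $\delta_0$, and we do not know whether $B_x\le\ac^2$ holds for every $J\in\cJ$.

\begin{remark}[Related literature]
On lattices, finiteness of the critical bubble diagram is the classical criterion for mean-field behavior; see \cite{Aizenman}. On general graphs, the closest result we know is due to Pei \cite{Pei}. He proves $\sum_y\Sigma_{xy}\le17\sqrt N$ for maximum degree $d\ge3$ and couplings at most $\artanh(1/(d-1))$. For equal couplings on a regular graph, this range is slightly larger than ours. However, an $\ell^1$ bound of this size only gives $B_x=O(\sqrt N)$. Within $\cJ$, our $\ell^2$ bound gives $\sum_{y\in A}\Sigma_{xy}\le\sqrt{30|A|}$ for every set $A\not\ni x$, and the constant $\sqrt{30}$ improves to the optimal $\ac+o(1)$ as $\delta(J)\to0$.

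Genovese, Mikulincer and Piana \cite{GMP} derive chaos for $k=o(\sqrt N)$ from a dimension-free Poincar\'e inequality, for random couplings of either sign with permutation-invariant law. Such an inequality fails in the critical Curie--Weiss model. Deb and Mukherjee \cite{DM} prove that the critical magnetization has the quartic limit law on well-connected regular graphs of degree $d\gg\sqrt N\log N$. They also give an example with $d$ of order $\sqrt N$ in which the limit is different. There is thus no common limit law in $\cJ$, and we obtain $\ac$ from an inequality instead.
\end{remark}

\subsection{Proof ideas}
Let $h_y:=(J\sigma)_y$ be the local field at $y$. In Section~\ref{sec:core} we bound the entropy by the bubble diagram and derive a sum rule, which for small $\delta(J)$ reads
\[
\sum_y\av{\sigma_xh_y^3}\le3+o(1).
\]
We therefore need to bound $\av{\sigma_xh_y^3}$ below by a multiple of $\Sigma_{xy}^2$. Griffiths' inequality gives $\av{\sigma_xh_y^3}\ge\Sigma_{xy}\av{h_y^2}$. A maximum principle shows that $\av{h_y^2}$ is at least of order $\Sigma_{xy}$ for most $y$, and Theorem~\ref{thm:universal} follows in Section~\ref{sec:universal}.

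The quartic law has fourth moment $3$. For Theorem~\ref{thm:sharp}, the required multiple is thus its kurtosis
\[
\kappa:=3/\ac^2=2.1884\ldots
\]
Suppose that we observe a weighted average $W$ of spins with Gaussian noise. Conditioning on the observation multiplies the Gibbs weight by a factor $e^{-\lambda W^2/2+\lambda sW}$, which in general destroys ferromagnetism. It does no harm if the factor $e^{-\lambda W^2/2}$ can be imitated by slightly weakening the existing couplings. The Lee--Yang theorem then applies to every conditional measure, and it forces the potential of the observation to grow at most quartically. In Section~\ref{sec:quartic} we deduce the inequality with constant $\kappa$. This step is inspired by Newman's classification \cite{New76} of the laws that keep the Lee--Yang property under all Gaussian tilts.

In Section~\ref{sec:weak} we find suitable couplings to weaken near most sites $y$, by running the random walk with transition matrix $J$. Section~\ref{sec:equality} treats the case of equality.

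\section{The common core: a sum rule and a maximum principle}\label{sec:core}

From now on $J\in\cJ$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mu_{J,0})$ and $L^1(\mu_{J,0})$, and $|\cdot|$ for the Euclidean norm. The all-ones vector is $\one$, and the \emph{mass} of a vector or matrix is the sum of its entries. Inequalities between vectors or matrices are entrywise. The operator norm of $J$ is at most one.

We use the following facts about ferromagnets.
\begin{itemize}
\item \emph{Griffiths' inequalities} \cite[Chapter 3]{FV}. If $f\ge0$, products of spins have nonnegative means and covariances. In particular, $0\le a\le a'$ implies $|a|\le\|a\cdot\sigma\|\le\|a'\cdot\sigma\|$.
\item \emph{The FKG inequality} \cite[Chapter 3]{FV}. For every $f$, increasing functions have nonnegative covariance.
\item \emph{The Gaussian inequality} \cite{New75a}. For sites that need not be distinct, $\av{\sigma_{x_1}\cdots\sigma_{x_{2n}}}$ is at most the same moment of a centered Gaussian vector with covariance $\Sigma$.
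\item \emph{The Lee--Yang theorem} \cite{LY}. If $\operatorname{Re}f_x>0$ for all $x$, then $Z_{J,f}\ne0$.
\item \emph{The Ding--Song--Sun inequality} \cite[Corollary 1.3]{DSS}. For all $f\in[-\infty,\infty]^V$, where infinite fields pin spins, $\Cov_{J,f}(\sigma_x,\sigma_y)\le\Sigma_{xy}$.
\end{itemize}

Let $g(s):=s-\tanh s$, and put
\[
v_y:=\av{h_y^2},\qquad v_*:=\max_yv_y,\qquad
\xi_y:=\sigma_y-\tanh h_y,\qquad D_{xy}:=\av{\sigma_xg(h_y)}.
\]
Thus $\sigma-J\sigma=\xi-g(h)$. Given the other spins, $\sigma_y$ has mean $\tanh h_y$ and variance $\sech^2h_y$. With $\partial_yF:=\frac12(F|_{\sigma_y=1}-F|_{\sigma_y=-1})$, this gives the following form of Callen's identity \cite{Callen}:
\begin{equation}\label{eq:ibp}
\av{\xi_yF}=\av{\sech^2(h_y)\,\partial_yF}.
\end{equation}
Taking $F=\sigma_x$, we obtain
\begin{equation}\label{eq:SD}
\Sigma-\Sigma J+D=\diag\big(\av{\sech^2h_x}\big).
\end{equation}

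\begin{lemma}\label{lem:sumrule}
For all $x,y\in V$,
\begin{gather}
\sum_z\Sigma_{xz}\big(1-(J\one)_z\big)+\sum_zD_{xz}\le1,\label{eq:sumrule}\\
0\le\max\Big\{\frac16,\frac13-2v_y\Big\}\av{\sigma_xh_y^3}\le D_{xy}\le v_y(\Sigma J)_{xy}.\label{eq:D}
\end{gather}
Moreover,
\begin{gather}
\av{\sigma_xh_y^3}\ge\Sigma_{xy}v_y\quad\text{for }y\ne x,\qquad\sum_{y\ne x}\Sigma_{xy}v_y\le6,\label{eq:budget}\\
(1-v_*)(I+\Sigma J)\le\Sigma\le I+\Sigma J,\label{eq:harmonic}
\end{gather}
and \eqref{eq:harmonic} also holds with $J\Sigma$ in place of $\Sigma J$.
\end{lemma}

\begin{proof}
Summing a row of \eqref{eq:SD} gives \eqref{eq:sumrule}. We have $|h_y|\le1$ and $g'=\tanh^2$, and the odd functions
\[
g(s)-\frac{s^3}6,\qquad g(s)-\frac{s^3}3+\frac{2s^5}{15},\qquad\frac{s^3}3-g(s)
\]
are increasing on $[-1,1]$. By FKG, their values at $h_y$ have nonnegative correlation with $\sigma_x$. Griffiths' inequality and the Gaussian inequality give
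\[
v_y\av{\sigma_xh_y}\le\av{\sigma_xh_y^3}\le3v_y\av{\sigma_xh_y},\qquad
\av{\sigma_xh_y^5}\le15v_y^2\av{\sigma_xh_y}\le15v_y\av{\sigma_xh_y^3}.
\]
Since $\av{\sigma_xh_y}=(\Sigma J)_{xy}$, this proves \eqref{eq:D}. Inserting \eqref{eq:D} and $1-v_x\le\av{\sech^2h_x}\le1$ into \eqref{eq:SD} yields \eqref{eq:harmonic}, which can be transposed. Finally, $\av{\sigma_xh_y}\ge\Sigma_{xy}$ for $y\ne x$, so $\Sigma_{xy}v_y\le\av{\sigma_xh_y^3}\le6D_{xy}$. This gives \eqref{eq:budget}.
\end{proof}

The next lemma is our maximum principle. The weights in its proof are those of the Simon--Lieb inequality \cite{Simon,Lieb}.

\begin{lemma}\label{lem:max}
Let $\emptyset\ne S\subseteq V$, and let $X$ be the conditional expectation of $\sigma_x$ given $(\sigma_z)_{z\in S}$ under $\mu_{J,0}$. Then
\[
\|X\|^2\le\max_{z\in S}\Sigma_{xz}.
\]
\end{lemma}

\begin{proof}
We may assume $x\notin S$. Let $\Sigma'$ be the zero-field correlation matrix of the model obtained by deleting $S$. Then $X$ is the magnetization at $x$ of this model in the field $f_w=\sum_{z\in S}J_{wz}\sigma_z$. Regard the $\sigma_z$ as real variables. By the Ding--Song--Sun inequality,
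\[
\frac{\partial X}{\partial\sigma_z}\le\omega_z:=\sum_{w\notin S}\Sigma'_{xw}J_{wz},
\]
and \eqref{eq:sumrule} for the smaller model shows $\sum_{z\in S}\omega_z\le1$. The function $\sum_{z\in S}\omega_z\sigma_z-X$ is increasing, so FKG gives $\|X\|^2=\av{\sigma_xX}\le\sum_{z\in S}\omega_z\Sigma_{xz}$.
\end{proof}

The passage from correlations to entropy is also a short consequence of \cite{DSS}. On trees and at zero field, bounds of this type go back to \cite{EKPS}.

\begin{lemma}\label{lem:entropy}
For all $f\in\R^V$ and $1\le k\le N$,
\[
\overline\KL_k(J,f)\le\frac{k(k-1)}{4N(N-1)}\sum_x\sum_{y\ne x}\artanh^2\Sigma_{xy}.
\]
Furthermore, $\Sigma_{xy}\le\min\{\tanh1,\sqrt{v_*}\}$ for $x\ne y$.
\end{lemma}

\begin{proof}
Label a block as $A=\{1,\dots,k\}$. By the chain rule, its relative entropy is the sum over $i<j$ of the conditional mutual informations $I(\sigma_i;\sigma_j\mid\sigma_1,\dots,\sigma_{i-1})$. Given $\sigma_1,\dots,\sigma_{i-1}$, the pair has a law $P_K\propto\exp(K\sigma_i\sigma_j+a\sigma_i+b\sigma_j)$. Adding the fields $-a$ and $-b$ at $i$ and $j$ turns its covariance into $\tanh K$. Hence $0\le\tanh K\le\Sigma_{ij}$ by the FKG and Ding--Song--Sun inequalities. Since $P_0$ is a product measure, the mutual information of $P_K$ is at most
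\[
\KL(P_K\mid P_0)=\int_0^Ks\Var_{P_s}(\sigma_i\sigma_j)\,ds\le\frac{K^2}2.
\]
Averaging over $A$ proves the first claim. The second follows from $\Sigma_{xy}=\av{\sigma_x\tanh h_y}$.
\end{proof}

\section{Arbitrary couplings}\label{sec:universal}

For a symmetric matrix $P$ and a vector $u$, we have the identity
\begin{equation}\label{eq:dirichlet}
u\cdot(I-P)u=\frac12\sum_{y,z}P_{yz}(u_y-u_z)^2+\sum_y\big(1-(P\one)_y\big)u_y^2.
\end{equation}
When $P$ is a power of $J$, all terms on the right are nonnegative.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $x$ and write $\rho_y:=\Sigma_{xy}$. For $y\ne x$, apply Lemma~\ref{lem:max} to $S=\{z:\rho_z\le2\rho_y\}$. Since $\rho_z\le2(\rho_z-\rho_y)$ outside $S$, we get
\[
\rho_y\le\av{\sigma_xh_y}
=\Big\langle X\sum_{z\in S}J_{yz}\sigma_z\Big\rangle+\sum_{z\notin S}J_{yz}\rho_z
\le\sqrt{2\rho_yv_y}+2\sum_zJ_{yz}(\rho_z-\rho_y)_+.
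\]
By Jensen's inequality, \eqref{eq:dirichlet} and \eqref{eq:SD},
\[
\sum_y\Big(\sum_zJ_{yz}(\rho_z-\rho_y)_+\Big)^2\le\rho\cdot(I-J)\rho\le1.
\]
Taking the $\ell^2$-norm over $y\ne x$ and using \eqref{eq:budget}, we find $B_x\le(\sqrt{12}+2)^2<30$.

On $[0,\tanh1]$ we have $\artanh s\le s/\tanh1$. The entropy bound now follows from Lemma~\ref{lem:entropy}, because $30/(4\tanh^21)<13$.
\end{proof}

As a consequence, weak couplings produce small local fields. Indeed, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vstar}
v_*\le\max_{y,z}\sum_wJ_{yw}\Sigma_{wz}\le\sqrt{31\,\delta(J)}.
\end{equation}

\section{Comparison with the quartic law}\label{sec:quartic}

We call a function $m:\R\to\R$ \emph{admissible} if it is odd and nondecreasing, and if
\[
s\longmapsto\frac{s-m(s)}{s^3}\quad\text{is nonnegative and nonincreasing on }(0,\infty).
\]
Admissibility is preserved by pointwise limits, by the scaling $m\mapsto m(a\,\cdot)/a$ with $a>0$, and by nonnegative combinations whose weights sum to at most one. We write $\cum_j$ for the $j$th cumulant.

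\begin{lemma}\label{lem:LY}
\textup{(a)} Let $J'\in\cJ$ and $b\ge0$ satisfy $J'\one+b\le\one$. Then $m(s):=\av{\sigma_z}_{J',sb}$ is admissible for every site $z$.

\textup{(b)} Under $\mu_{J,0}$, every $W=a\cdot\sigma$ with $a\ge0$ satisfies
\begin{equation}\label{eq:cumulants}
\cum_4(W)\le0,\qquad\cum_6(W)\le30\big(-\cum_4(W)/3\big)^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
(a) The function $m$ is odd, and it is nondecreasing by FKG. The sum rule \eqref{eq:sumrule} for $J'$ gives $m'(0)\le1$. It thus suffices to show that $(sm'(0)-m(s))/s^3$ is nonnegative and nonincreasing. We prove this for every $b\ge0$, and by continuity we may take all entries of $b$ positive.

If all entries of $f$ have positive real part and $\operatorname{Re}\zeta>0$, the Lee--Yang theorem gives $\cosh\zeta+\av{\sigma_z}_{J',f}\sinh\zeta\ne0$. The function $\coth$ maps the open right half-plane onto that half-plane with the point $1$ removed. So $\av{\sigma_z}_{J',f}$ has nonnegative real part or equals $-1$, and the second case is excluded by continuity in $f$.

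Therefore the meromorphic function $m$ is analytic with nonnegative real part in the right half-plane. It is analytic at $0$ and purely imaginary on the imaginary axis. Its Herglotz representation reads
\[
m(s)=\gamma_0s+\sum_{j\ge1}\frac{\gamma_js}{s^2+s_j^2},\qquad\gamma_j\ge0,\quad s_j>0.
\]
It follows that $(sm'(0)-m(s))/s^3=\sum_{j\ge1}\gamma_j/(s_j^2(s^2+s_j^2))$, as required.

(b) As in \cite{New75b}, the Lee--Yang theorem and Hadamard's factorization give $\av{e^{tW}}=\prod_j(1+p_jt^2/2)$ with $p_j\ge0$. Hence $\cum_4(W)=-3\sum_jp_j^2$ and $\cum_6(W)=30\sum_jp_j^3$.
\end{proof}

The constant $\kappa$ enters through the following one-dimensional inequality.

\begin{lemma}\label{lem:quartic}
Let $\theta$ have a finite sixth moment and an even $C^1$ density $e^{-U}$. Assume that $U'(s)/s^3$ is nonnegative and nonincreasing on $(0,\infty)$, and that $\theta$ satisfies \eqref{eq:cumulants}. Let $m$ be admissible and put $\Delta:=1-\E[\theta m(\theta)]/\E[\theta^2]\in[0,1]$. Then
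\begin{align}
\E[\theta^3(\theta-m(\theta))]&\le5\Delta\,\E[\theta^2]^2,\label{eq:defect}\\
\E[\theta^3m(\theta)]&\ge\Big(\kappa+\frac\Delta{10}\Big)\E[\theta m(\theta)]^2.\label{eq:quartic}
\end{align}
\end{lemma}

\begin{proof}
By scaling, assume $\E[\theta^2]=1$, and write $K_j:=\E[\theta^j]$.

We first show $K_4\ge\kappa$. Let $p=e^{-U}$, and let $p_0\propto e^{-as^4}$ be the density with the same fourth moment. In the variable $t=s^4$, the function $\log(p/p_0)$ is convex. Unless $p=p_0$, the set of $t\ge0$ where $p<p_0$ is therefore an interval with endpoints $t_1<t_2$. We have $t_2<\infty$, since otherwise $\int(s^4-t_1)(p-p_0)\,ds<0$. Let $\ell$ be the affine function that agrees with $\sqrt t$ at $t_1$ and $t_2$. Then $(s^2-\ell(s^4))(p-p_0)\le0$ everywhere. Integrating shows that the variance of $p$ is at most that of $p_0$. Since $p_0$ has kurtosis $\kappa$, we get $K_4\ge\kappa$.

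By \eqref{eq:cumulants}, we can write $K_4=3-3q^2$ with $q\ge0$, and $K_4\ge\kappa$ implies $q\le2/3$. Also $K_6\le15-45q^2+30q^3$, so
\[
\frac{K_6}{K_4}\le5-\frac{10q^2}{1+q}\le5-6q^2=2K_4-1.
\]
Under the law of $\theta$ reweighted by $\theta^4$, the variables $(\theta-m(\theta))/\theta^3$ and $\theta^2$ are oppositely monotone functions of $|\theta|$. Their covariance is nonpositive, which means
\begin{equation}\label{eq:cheb}
\E[\theta^3(\theta-m(\theta))]\le\Delta K_6/K_4\le\Delta(2K_4-1).
\end{equation}
This proves \eqref{eq:defect}. If $\Delta\le2/5$, then \eqref{eq:cheb} and $\kappa<2.2$ give
\[
\E[\theta^3m(\theta)]\ge\kappa(1-2\Delta)+\Delta
=\kappa(1-\Delta)^2+\Delta(1-\kappa\Delta)\ge\kappa(1-\Delta)^2+\frac\Delta{10},
\]
which implies \eqref{eq:quartic}.

Suppose now that $\Delta>2/5$. The density of $|\theta|$ is nonincreasing, so $|\theta|$ has the law of the product of a uniform variable on $[0,1]$ and an independent $R\ge0$. Hence $\E|\theta|^3=\E[R^3]/4\ge\E[R]\E[R^2]/4=\frac32\E|\theta|$. Under the law reweighted by $|\theta|$, the variables $m(|\theta|)$ and $\theta^2$ have nonnegative covariance. Thus
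\[
\E[\theta^3m(\theta)]\ge\frac{\E|\theta|^3}{\E|\theta|}(1-\Delta)\ge\frac32(1-\Delta)\ge\frac52(1-\Delta)^2,
\]
and \eqref{eq:quartic} follows again.
\end{proof}

We now transfer this inequality to the spins. Assumption (iv) below says that the quadratic form of $M$ imitates $W^2$. Assumption (ii) allows us to subtract this form from the interaction.

\begin{proposition}\label{prop:transfer}
Consider a sequence of models $J\in\cJ$, sites $x$, sets $S\subseteq V$ and numbers $r>0$. Let $a\ge0$ be vectors supported on $S$, and let $M\ge0$ be symmetric matrices supported on $S\times S$, all of mass at most one. Put $G:=a\cdot\sigma$ and $W:=M\one\cdot\sigma$, and assume that along the sequence
\begin{enumerate}
\item[(i)] $\max_{z\in S}\Sigma_{xz}$, $\|G\|^2$ and $\|W\|^2$ are $O(r)$;
\item[(ii)] $M\le o(r)\,J$;
\item[(iii)] $\av{\sigma_xW}=r+o(r)$ and $\av{GW}\ge\|W\|^2-o(r)$;
\item[(iv)] $\|\sigma\cdot M\sigma-W^2-\tau\|_1=o(r)$ for some constants $\tau=O(r)$.
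\end{enumerate}
Then
\[
\av{\sigma_xG^3}\ge\Big(\kappa+\frac1{10}\Big(1-\frac r{\|W\|^2}\Big)_+-o(1)\Big)r^2.
\]
\end{proposition}

\begin{proof}
Let $X$ be as in Lemma~\ref{lem:max}. We may replace $\sigma_x$ by $X$ in any expectation whose other factors depend only on the spins in $S$. By (i), $X/\sqrt r$ is bounded in $L^2$. By the Gaussian inequality, $W/\sqrt r$ and $G/\sqrt r$ have bounded exponential moments of every order. It is enough to argue along a subsequence on which $\tau/r$ converges and
\[
r^{-1/2}(X,W,G)\Rightarrow(\hat X,\hat W,\hat G).
\]
Put $w:=\E[\hat W^2]=\lim\|W\|^2/r$. By uniform integrability and (iii),
\[
\E[\hat X\hat W]=1,\qquad\E[\hat G\hat W]\ge w,\qquad\E[\hat X\hat G^3]=\lim r^{-2}\av{\sigma_xG^3}.
\]

Fix $\lambda>0$, and let $J':=J-\lambda M/r$ and $b:=\lambda M\one/r$. By (ii), eventually $J'\in\cJ$, and $J'\one+b=J\one\le\one$. For $s\in\R$, the density of $\mu_{J',s\sqrt r\,b}$ with respect to $\mu_{J,0}$ is proportional to
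\begin{equation}\label{eq:tilt}
\exp\Big(-\frac\lambda{2r}\sigma\cdot M\sigma\Big)\exp\Big(\frac{\lambda sW}{\sqrt r}\Big).
\end{equation}
This depends only on the spins in $S$. For each fixed $p\ge1$, the $p$th moment of the first factor is $Z_{J-p\lambda M/r,0}/Z_{J,0}$, which is eventually at most one by (ii) and Griffiths' inequality. So the products of \eqref{eq:tilt} with $1$, $X/\sqrt r$, $W/\sqrt r$, $G/\sqrt r$ and $XG^3/r^2$ are bounded in $L^{3/2}$.

By (iv), the tilted expectations of these variables converge to the corresponding expectations under the limit law tilted by $\exp(-\lambda\hat W^2/2+\lambda s\hat W)$. The latter are conditional expectations given $\theta=s$, where
\[
\theta:=\hat W+Z/\sqrt\lambda
\]
and $Z$ is an independent standard normal variable. Write $m_X(s)$, $m_W(s)$ and $m_G(s)$ for the conditional means of $\hat X$, $\hat W$ and $\hat G$. By Lemma~\ref{lem:LY}(a), these three functions are admissible. Griffiths' inequality for $\mu_{J',s\sqrt r\,b}$ gives in the limit
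\begin{equation}\label{eq:condGriffiths}
\E[\hat X\hat G^3\mid\theta=s]\ge m_X(s)m_G(s)^3,
\end{equation}
first for $s\ge0$ and then for all $s$ by symmetry.

The density $e^{-U}$ of $\theta$ satisfies $U'(s)=\lambda(s-m_W(s))$. The inequalities \eqref{eq:cumulants} pass from $W$ to $\hat W$ and then to $\theta$. Hence Lemma~\ref{lem:quartic} applies, with $\E[\theta^2]=w+1/\lambda$. Since $\E[\theta m_X(\theta)]=1$, it gives
\[
\E[\theta^3m_X(\theta)]\ge\kappa+\frac1{10}\Big(1-\frac1{w+1/\lambda}\Big)_+.
\]
For $s\ge0$, both $m_X(s)$ and $m_G(s)$ lie in $[0,s]$. Also, $\E[\theta(\theta-m_G(\theta))]\le1/\lambda$. Therefore \eqref{eq:defect} yields
\[
\E\big[m_X(\theta)\big(\theta^3-m_G(\theta)^3\big)\big]
\le3\,\E[\theta^3(\theta-m_G(\theta))]\le\frac{15(w+1/\lambda)}\lambda.
\]
Combine the last two estimates with \eqref{eq:condGriffiths} and let $\lambda\to\infty$.
\end{proof}

\section{The weak-coupling regime}\label{sec:weak}

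To verify (iv), we will repeatedly replace $\sigma$ by $J\sigma$. The next lemma controls the error $\xi-g(h)$ of one replacement. See \cite[Lemma 2.1]{DM} for related estimates on $\xi$.

\begin{lemma}\label{lem:noise}
For every vector $a\ge0$ and every matrix $A\ge0$,
\begin{gather}
\|a\cdot\xi\|\le|a|,\qquad\|a\cdot g(h)\|\le2v_*\|a\cdot h\|,\label{eq:linear}\\
\|\xi\cdot A\sigma-\tr A\|\le\sqrt{3\av{|A\sigma|^2}}+\sqrt{v_*}\tr A.\label{eq:quadratic}
\end{gather}
\end{lemma}

\begin{proof}
We have $\partial_w\xi_w=1$ and $-J_{zw}\le\partial_w\xi_z\le0$ for $z\ne w$, so \eqref{eq:ibp} gives the first bound. Two applications of FKG, followed by the Gaussian inequality, show
\[
\av{g(h_w)g(h_z)}\le\tfrac19\av{h_w^3h_z^3}\le\tfrac{15}9v_*^2\av{h_wh_z}.
\]
This proves the second bound.

The diagonal of $A$ contributes $\sum_wA_{ww}(1-\sigma_w\tanh h_w)$ to $\xi\cdot A\sigma$, which accounts for the last term in \eqref{eq:quadratic}. Put $F_w:=\sum_{z\ne w}A_{wz}\sigma_z$ and $\Lambda:=\sum_w\|F_w\|^2$. By Griffiths' inequality, $\sum_{w\ne z}A_{wz}^2\le\Lambda\le\av{|A\sigma|^2}$. For $z\ne w$, let $F_z^w$ be $F_z$ with the sign of $\sigma_w$ reversed. Then $\|F_z^w\|\le\|F_z\|$, again by Griffiths' inequality, and
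\[
\partial_w(\xi_zF_z)=A_{zw}\xi_z+F_z^w\partial_w\xi_z.
\]
Since $F_w$ does not depend on $\sigma_w$, the identity \eqref{eq:ibp} gives
\[
\Big\|\sum_w\xi_wF_w\Big\|^2
\le\sum_w\|F_w\|\Big(\|F_w\|+\Big\|\sum_{z\ne w}A_{zw}\xi_z\Big\|+\sum_zJ_{zw}\|F_z\|\Big)\le3\Lambda.
\]
In the last step we used \eqref{eq:linear}, the Cauchy--Schwarz inequality and the bound on the operator norm of $J$.
\end{proof}

For the rest of this section, consider any sequence of models $J\in\cJ$ and sites $x$ with $0<\delta:=\delta(J)\to0$. Write
\[
\rho_y:=\Sigma_{xy},\qquad\phi^t:=J^t\sigma,\qquad t_*:=\lfloor\delta^{-1/8}\rfloor .
\]
By \eqref{eq:vstar}, $t_*\sqrt{v_*}\to0$. Applying \eqref{eq:harmonic} on both sides gives $\Sigma\ge(1-v_*)^2(I+J\Sigma J)$, and thus
\[
\|a\cdot\sigma\|^2\ge(1-v_*)^2\big(|a|^2+\|Ja\cdot\sigma\|^2\big)\qquad\text{for }a\ge0.
\]
We iterate this inequality along the rows of the powers of $J$, whose Euclidean norms are nonincreasing. Uniformly in $y$ and $1\le s\le t\le t_*$, and for small $\delta$, this yields
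\begin{equation}\label{eq:smoothing}
\|\phi_y^t\|^2\le(1+o(1))\|\phi_y^s\|^2,\qquad\|\phi_y^t\|^2\le2v_y,\qquad\sum_z(J^t)_{yz}^2\le\frac{2v_y}t.
\end{equation}

The next lemma shows that both $\rho$ and a suitable $\phi^T$ are nearly constant along the random walk, for most starting points.

\begin{lemma}\label{lem:good}
There are integers $T\to\infty$ with $T+T^4\le t_*$ and numbers $\eta\to0$ with the following property. Fix $L\ge1$ and put $T':=T^4$. For $y\ne x$ with $\rho_y>0$, let
\[
S_y:=\{z\ne x:|\rho_z-\rho_y|\le\eta\rho_y\},\qquad
R_y:=\sum_z(J^{T'})_{yz}\|\phi_z^T\|^2-\|\phi_y^{T+T'}\|^2.
\]
Call $y$ \emph{good} if, for each $t\in\{1,T',T'+1\}$,
\begin{equation}\label{eq:good}
(J^tv)_y\le L\rho_y,\qquad\sum_{z\in S_y}(J^t)_{yz}\ge1-\eta^2,\qquad R_y\le\eta\rho_y.
\end{equation}
Then the sum of $\rho_y^2$ over the sites $y\ne x$ that are not good is at most $42/L+o(1)$.
\end{lemma}

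\begin{proof}
By \eqref{eq:budget} and \eqref{eq:harmonic}, we have $\rho\cdot v\le7$ and $J^t\rho\le(1+o(1))\rho$, uniformly for $t\le t_*$. Hence $\rho\cdot J^tv\le14$. The sites that violate the first condition in \eqref{eq:good} thus contribute at most $3\cdot14/L$.

Let $e_t:=\sum_y\rho_y\|\phi_y^t\|^2$. By \eqref{eq:smoothing}, $0\le e_t\le14$ for $1\le t\le t_*$. Define $T_0:=n$ and $T_{j+1}:=T_j+T_j^4$, where $n\to\infty$ so slowly that $T_n\le t_*$. For some $j<n$ we have $e_{T_j}-e_{T_{j+1}}\le14/n$, and we take $T:=T_j$. The formula for $R_y$ makes sense for all $y$, and $R_y\ge0$ by Jensen's inequality. Moreover,
\[
\rho\cdot R\le(1+o(1))e_T-e_{T+T'}=o(1).
\]
The sites that violate the third condition contribute at most $\rho\cdot R/\eta$.

Let $u$ be $\rho$ with its entry at $x$ replaced by zero. By \eqref{eq:SD}, $u_y-(Ju)_y\le J_{xy}$ for $y\ne x$. Therefore
\[
u\cdot(I-J)u\le\av{\sigma_xh_x}=\av{h_x\tanh h_x}\le v_*.
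\]
Since $1-s^t\le t(1-s)$ on $[-1,1]$, we get $u\cdot(I-J^t)u\le t_*v_*$ for $t\le t_*$. For $\eta<1$, the identity \eqref{eq:dirichlet} now gives
\[
\frac{\eta^2}2\sum_{y:\,u_y>0}u_y^2\Big(1-\sum_{z\in S_y}(J^t)_{yz}\Big)\le t_*v_*.
\]
So the sites that violate the second condition contribute at most $6t_*v_*/\eta^4$. It remains to let $\eta\to0$ slowly enough.
\end{proof}

Define $\Gamma:=J^{t_*}\Sigma J^{t_*}$, the covariance matrix of $\phi^{t_*}$, and put
\[
\zeta_{xy}:=\big(1-\Sigma_{xy}/\Gamma_{yy}\big)_+\in[0,1],
\]
with $\zeta_{xy}:=0$ if $\Gamma_{yy}=0$. This quantity is needed only for Theorem~\ref{thm:rigidity}.

\begin{lemma}\label{lem:local}
Fix $L$. Uniformly over the good sites $y$ with $v_y\le3\rho_y$,
\[
\av{\sigma_xh_y^3}\ge\big(\kappa+\zeta_{xy}/10-o(1)\big)\rho_y^2.
\]
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of such sites. Implicit constants may depend on $L$. Write
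\[
r:=\rho_y,\qquad S:=S_y,\qquad p_z:=(J^{T'})_{yz},\qquad\phi:=\phi_y^{T+T'}=p\cdot\phi^T.
\]
By \eqref{eq:smoothing}, $|p|^2\le6r/T^4$. Let $c_z:=p_z$ if
\[
z\in S,\qquad p_z\le r/T^3\qquad\text{and}\qquad\sum_{w\in S}J_{zw}\ge1-\eta,
\]
and let $c_z:=0$ otherwise. By \eqref{eq:good} and Markov's inequality, $p-c$ has mass at most $\eta^2+6/T+\eta$. So $c$ has mass $1-o(1)$. We apply Proposition~\ref{prop:transfer} with
\[
M_{zw}:=\frac{c_z+c_w}2J_{zw}\one_{\{z,w\in S\}},\qquad G:=\sum_{z\in S}J_{yz}\sigma_z.
\]
Assumption (ii) holds because $M\le rT^{-3}J$. The mass of $M$ is at most one and tends to one. The definition of $S$ then gives $\av{\sigma_xW}=r+o(r)$.

\emph{Step 1: $W$ is close to $\phi$.} Write $F\simeq F'$ if $\|F-F'\|=o(\sqrt r)$. For $t\le T$ we have $|J^tc|\le|p|$ and $\|J^tc\cdot\sigma\|\le\|\phi_y^{T'+t}\|=O(\sqrt r)$. By \eqref{eq:linear},
\[
\|J^tc\cdot\sigma-J^{t+1}c\cdot\sigma\|=O\big((T^{-2}+v_*)\sqrt r\big)\qquad\text{for }0\le t<T.
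\]
By the Cauchy--Schwarz inequality, $\|(p-c)\cdot\phi^T\|^2$ is at most the mass of $p-c$ times $2p\cdot v$, which is $o(r)$. Hence
\begin{equation}\label{eq:close}
c\cdot\sigma\simeq Jc\cdot\sigma\simeq c\cdot\phi^T\simeq\phi.
\end{equation}
The vector $a':=\frac12(c+Jc)-M\one$ is nonnegative, has mass at most $\eta$, and satisfies $|a'|\le|p|$ and $a'\cdot v\le Lr$. So $\|a'\cdot h\|^2\le\eta Lr$, and \eqref{eq:linear} gives $a'\cdot\sigma\simeq0$. We conclude that $W\simeq\phi$. Since $\|G\|^2\le v_y\le3r$, assumption (i) holds.

\emph{Step 2: the rest of \textup{(iii)}.} Write $h_y-G=a''\cdot\sigma$. The vector $a''\ge0$ has mass at most $\eta^2$, and $a''\cdot v\le Lr$. From $\Sigma\le I+J\Sigma$ we get
\[
\av{(h_y-G)W}\le a''\cdot M\one+\|a''\cdot h\|\,\|W\|\le rT^{-3}+\eta\sqrt{Lr}\,\|W\|=o(r).
\]
By \eqref{eq:harmonic}, $J\Sigma\ge(1-o(1))J^{T+T'}\Sigma$, so $\av{h_y\phi}\ge(1-o(1))\|\phi\|^2$. With Step 1, this gives $\av{GW}\ge\|W\|^2-o(r)$.

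\emph{Step 3: assumption \textup{(iv)}.} For matrices $P$ and $P'$, define the symmetric bracket
\[
[P,P']:=\sum_zc_z(P\sigma)_z(P'\sigma)_z.
\]
Suppose that $0\le P\le J^s$ and $0\le P'\le J^t$, with $0\le s\le T$ and $1\le t\le T$. With $A:=P^\top\diag(c)P'$, we have
\[
[P,P']-[PJ,P']=\xi\cdot A\sigma-\sum_zc_z(Pg(h))_z(P'\sigma)_z.
\]
The last sum has $L^1$-norm $O(v_*\,c\cdot v)=O(v_*r)$, by \eqref{eq:linear} and \eqref{eq:smoothing}. The operator norm of $P$ is at most one, and $(J^j)_{zz}\le(J^2)_{zz}\le v_z$ for all $j\ge1$. Therefore
\[
\av{|A\sigma|^2}\le2\sum_zc_z^2v_z\le\frac{2Lr^2}{T^3},\qquad
\tr A\le\sum_zc_z(J^{s+t})_{zz}\le Lr.
\]
By \eqref{eq:quadratic}, replacing $[P,P']$ with $[PJ,P']$ changes the bracket by a constant plus an error of $L^1$-norm $O((T^{-3/2}+\sqrt{v_*})r)$. After $O(T)$ replacements, the total error is $o(r)$.

Write $F\equiv F'$ if $F-F'$ is a constant up to an $L^1$-error $o(r)$. Let $\bar J_{zw}:=J_{zw}\one_{\{w\notin S\}}$. We have just shown that
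\[
\sigma\cdot M\sigma=[I,J]-[I,\bar J]\equiv[J^T,J^T]-[J,\bar JJ].
\]
If $c_z>0$, then $\|(\bar Jh)_z\|^2\le\eta(Jv)_z$. So $\|[J,\bar JJ]\|_1\le\sqrt\eta\,Lr$ by \eqref{eq:good} and the Cauchy--Schwarz inequality. The variable $[J^T,J^T]-(c\cdot\phi^T)^2$ is nonnegative, and its mean is at most
\[
R_y+\|\phi\|^2-\|c\cdot\phi^T\|^2=o(r),
\]
by \eqref{eq:good} and \eqref{eq:close}. Since $c\cdot\phi^T\simeq W$, we obtain $\sigma\cdot M\sigma\equiv W^2$. The constant is $O(r)$, because $0\le\av{\sigma\cdot M\sigma}\le\sum_zc_z\av{\sigma_zh_z}\le c\cdot v\le Lr$. This proves (iv).

Proposition~\ref{prop:transfer} now applies. To finish, note that $\av{\sigma_xh_y^3}\ge\av{\sigma_xG^3}$ by Griffiths' inequality, and that $\Gamma_{yy}\le\|W\|^2+o(r)$ by \eqref{eq:smoothing} and Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $y\ne x$ and $v_y>3\rho_y$, then \eqref{eq:budget} gives $\av{\sigma_xh_y^3}\ge3\rho_y^2$. So the conclusion of Lemma~\ref{lem:local} holds at all good sites. By \eqref{eq:sumrule}, \eqref{eq:D} and \eqref{eq:vstar}, we have $\sum_y\av{\sigma_xh_y^3}\le3+o(1)$. Sum over the good sites, use $B_x\le30$ to absorb the errors, and bound the remaining sites by Lemma~\ref{lem:good}. Since $L$ is arbitrary, we arrive at
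\begin{equation}\label{eq:stable}
\sum_{y\ne x}\Big(\kappa+\frac{\zeta_{xy}}{10}\Big)\Sigma_{xy}^2\le3+o(1).
\end{equation}
The sequence was arbitrary, so \eqref{eq:stable} holds uniformly in $J$ and $x$ as $\delta(J)\to0$. In particular, $B_x\le3/\kappa+o(1)=\ac^2+o(1)$. Finally, Lemma~\ref{lem:entropy} and \eqref{eq:vstar} give
\begin{equation}\label{eq:entropy-weak}
\overline\KL_k(J,f)\le(1+o(1))\frac{k(k-1)}{4(N-1)}\cdot\frac1N\sum_xB_x,
\end{equation}
uniformly in $N$, $k$ and $f$. This proves the entropy bound.
\end{proof}

\section{Approaching equality}\label{sec:equality}

If the bubble bound is nearly attained, then \eqref{eq:stable} forces correlated sites to have almost the same smoothed field. We group such sites greedily, in the manner of the pivot method for correlation clustering \cite{ACN}.

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Put $C:=\Sigma-I$, so that $\|C\|_\HS^2=\sum_xB_x$. Every partition satisfies $\|\Pi^{\mathcal P}\|_\HS^2=\ac^2N$. Hence \eqref{eq:blocks} implies $\frac1N\sum_xB_x\to\ac^2$. The assumption on the entropy implies the same limit, by \eqref{eq:entropy-weak} and Theorem~\ref{thm:sharp}. We now assume this limit and construct the partitions.

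Iterating \eqref{eq:harmonic} gives
\[
(1-v_*)^{2t_*}\Gamma\le\Sigma\le I+J+\dots+J^{2t_*-1}+\Gamma.
\]
We have $\|J^j\|_\HS^2\le\delta N$ for $j\ge1$, as well as $\Gamma_{xx}\le2v_*$ and $\|C\|_\HS^2\le30N$. It follows that
\begin{equation}\label{eq:CGamma}
\|C-\Gamma\|_\HS^2=o(N).
\end{equation}
Summing \eqref{eq:stable} over $x$ yields $\sum_{x,y}\zeta_{xy}C_{xy}^2=o(N)$. Thus, for each fixed $\varepsilon>0$, the inequalities
\begin{equation}\label{eq:typical}
\max\{\Gamma_{xx},\Gamma_{yy}\}\le(1+\varepsilon)C_{xy},\qquad\Gamma_{xy}\ge(1-\varepsilon)C_{xy}
\end{equation}
hold outside a set of pairs on which $\sum C_{xy}^2=o(N)$.

Write $\psi_x:=\phi_x^{t_*}$, so that $\Gamma_{xy}=\av{\psi_x\psi_y}$. Sites with $\psi_x=0$ will be singleton blocks. On the other sites, define the pseudometric
\[
d(x,y):=\Big\|\frac{\psi_x}{\|\psi_x\|}-\frac{\psi_y}{\|\psi_y\|}\Big\|+\Big|\log\frac{\|\psi_x\|}{\|\psi_y\|}\Big|.
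\]
For small $\varepsilon$, \eqref{eq:typical} implies $\|\psi_x-\psi_y\|^2\le5\varepsilon\|\psi_x\|\|\psi_y\|$, and so $d(x,y)=O(\sqrt\varepsilon)$. By \eqref{eq:CGamma}, there is therefore a sequence $\varepsilon=\varepsilon_N\to0$ with
\begin{equation}\label{eq:far}
\sum_{d(x,y)>\varepsilon}\Gamma_{xy}^2=o(N).
\end{equation}

We remove blocks $V_1,V_2,\dots$ one at a time. At step $i$, choose a remaining site $x_i$ for which the number $n_i$ of remaining sites within distance $\varepsilon$ is largest. Let $V_i$ consist of the remaining sites within distance $3\varepsilon$ of $x_i$, and put $\gamma_i:=\Gamma_{x_ix_i}$. If $y$ and $z$ are within distance $4\varepsilon$ of $x_i$, then
\begin{equation}\label{eq:flat}
\Gamma_{yz}=(1+O(\varepsilon))\gamma_i.
\end{equation}
Suppose that $y\in V_i$ is within distance $\varepsilon$ of a site $z$ in a later block. There are at most $n_i$ such sites $z$. Also $d(y,x_i)>2\varepsilon$, so $y$ is at distance more than $\varepsilon$ from each of the $n_i$ sites counted for $x_i$. By \eqref{eq:flat}, the sum of $\Gamma_{yz}^2$ over all these pairs $(y,z)$ is at most twice the sum in \eqref{eq:far}.

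Pairs in different blocks thus contribute $o(N)$ to $\|\Gamma\|_\HS^2$. Let $\Pi'$ equal $\gamma_i$ on each $V_i\times V_i$ and zero elsewhere. By \eqref{eq:flat} and \eqref{eq:CGamma}, $\|C-\Pi'\|_\HS^2=o(N)$.

It remains to identify the values $\gamma_i$. Let $\mathcal P$ be the partition we have built, and let $\pi_x$ be the Euclidean norm of row $x$ of $\Pi'$. The triangle inequality gives $\sum_x(\pi_x-\sqrt{B_x})^2=o(N)$. By Theorem~\ref{thm:sharp}, $\max_xB_x\le\ac^2+o(1)$, while the average of $B_x$ tends to $\ac^2$. So $\sum_x(\sqrt{B_x}-\ac)^2\le\sum_x|B_x-\ac^2|=o(N)$. We conclude that
\[
\|\Pi'-\Pi^{\mathcal P}\|_\HS^2=\sum_x(\pi_x-\ac)^2=o(N),
\]
which proves \eqref{eq:blocks}.
\end{proof}

\end{document}
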